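\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem*{theorem*}{Theorem}

\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\MF}{\operatorname{MF}}
\newcommand{\SMF}{\operatorname{SMF}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Idim}{\operatorname{Idim}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\cl}{\operatorname{cl}}

\title{A Characterization of Hereditary No-Regret Language Generation}
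\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Raman, and Tewari showed that finite Littlestone dimension suffices for no-regret language generation and that finite VC dimension does not. We find the exact boundary for guarantees that hold uniformly over all subsets of the example space. The \emph{isolation dimension} of a class is the largest depth of a binary tree of examples in which every branch is cut out by the intersection of two languages. If it is infinite, then on some subset every deterministic generator can be forced to make \(T/2\) mistakes in \(T\) rounds. If it is finite, then on every subset some deterministic generator has agnostic regret \(O(T/(\log T)^{1/9})\). In this hereditary sense, realizable and agnostic no-regret generation are therefore equivalent. The exponent of the logarithm cannot exceed one, although intersection-closed classes have either \(O(\log T)\) or exactly \(T\) realizable mistakes. Finally, we recover prediction from generation: a class has finite Littlestone dimension if and only if taking a union with it always preserves hereditary no-regret generation.
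\end{abstract}

\tableofcontents

\section{Introduction}

In language generation \cite{KM24}, a generator sees examples from an unknown language and must produce valid examples that it has not been shown. Kleinberg, Peale, and Reingold \cite{KPR26} proposed counting the invalid outputs, and asked what plays the role of the Littlestone dimension for this count. Li, Raman, and Tewari \cite{LRT26} then introduced \emph{no-regret generation}, in which the count must be sublinear in the horizon. They also introduced an agnostic version with arbitrary demonstrations.

The minimax values of both games are expressed in \cite{LRT26} through mistake-forcing trees. Such a tree is a complete adversary strategy, with a reply to every possible output, and the authors note that the resulting dimensions may be hard to evaluate. In terms of classical dimensions, they prove that finite Littlestone dimension gives no-regret generation, while a class of VC dimension one can force a mistake in every round. They also show that a constant realizable mistake bound is compatible with linear agnostic regret. This leaves a basic question. \emph{Which configurations of languages and examples prevent no-regret generation?}

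\paragraph{Motivating example 1.}
Take any class, and add the same infinite set of new examples to all of its languages. A generator that outputs only these examples never has positive regret. The new class still contains every configuration of the old one. So no forbidden configuration can characterize generation on one fixed example space.

This success disappears once the added examples are unavailable, for instance because they occur in an earlier corpus or violate a required format. We therefore restrict the game to a \emph{pool} \(Y\subseteq\X\) known to both players, and ask for one sublinear bound that holds on all pools. We call this \emph{hereditary} no-regret generation. PAC and online learning guarantees are automatically hereditary. So are the generation bounds for finite classes in \cite{KPR26} and for Littlestone classes in \cite{LRT26}, whose proofs apply on any pool.

\paragraph{Motivating example 2.}
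Let \(\X\) consist of the non-root nodes of disjoint complete binary trees of depths \(1,2,\ldots\). List \(\X\) tree by tree in two ways: in preorder with left children first, and in preorder with right children first. Let \(\Hc_{\rm two}\) consist of the initial segments of the two lists. Each list alone is easy on every pool, since the generator can output its first unrevealed pool point.

However, within one tree, the two segments that end at a leaf intersect exactly in the branch to that leaf. On the tree of depth \(T\), an adversary can reveal a branch that avoids every output. One of the two segments then rejects at least \(T/2\) outputs. The obstruction is a tree, but it appears only after two languages are intersected.

We prove that this is the only obstruction, in the agnostic game as well as the realizable one.

\subsection{Main contributions}

\begin{itemize}
\item \textbf{A single forbidden configuration.}
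The isolation dimension \(\Idim(\Hc)\) is the largest depth of a binary tree of examples in which each branch is cut out by two languages. Its definition does not refer to generators.

\begin{theorem*}[Informal]
If \(\Idim(\Hc)<\infty\), then the agnostic regret is \(O(T/(\log T)^{1/9})\) on every pool. Otherwise, for every \(T\), some pool forces \(T/2\) realizable mistakes.
\end{theorem*}

Thus beating \(T/2\) on all pools at a single horizon already implies agnostic no-regret generation. The constant \(1/2\) is optimal. On the full example space, the theorem gives no-regret generation for a strictly larger family than the Littlestone classes. This family includes unions of a bounded number of intervals in any linear order.

\item \textbf{The possible rates.}
The slow rate cannot be replaced by a polynomial one.

\begin{theorem*}[Informal]
Some class of finite isolation dimension forces \(T/(1+\log T)\) mistakes on its full example space. For an intersection-closed class, the optimal hereditary mistake bound is either \(O(\log T)\) or exactly \(T\).
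\end{theorem*}

\item \textbf{From generation back to prediction.}
The implication from prediction to generation in \cite{LRT26} has a converse.

\begin{theorem*}[Informal]
A class is online learnable if and only if its union with every hereditarily no-regret generatable class is again hereditarily no-regret generatable.
\end{theorem*}
\end{itemize}

The necessity in our characterization concerns the hereditary notion. On one fixed example space, finite isolation dimension is sufficient but, by the first example, not necessary.

\subsection{Related work}

\paragraph{Mistakes in generation.}
We use the game and regret of \cite{LRT26}. The class of branches of a binary tree gives the lower bound for finite classes in \cite{KPR26} and the VC counterexample in \cite[Appendix F]{LRT26}. Our lower bound uses the same adversary, and we borrow their device of padding languages with private infinite sets. Our main contribution is the converse. Asymptotic error frequencies for individual targets are studied in \cite{PWZ26}. For generation in the limit, prediction and generation are incomparable \cite{LRT25}, and generatability is not closed under unions \cite{HKMV25}.

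\paragraph{Learning from demonstrations.}
The rule of outputting the heaviest available point under multiplicative weights is due to Joshi et al.\ \cite{JLB26}, and was brought to generation in \cite{KPR26}. We use it on finite working sets. The new task is to choose these sets and to account for demonstrations that fall outside them. Intersections of hypotheses also govern a statistical model of learning from demonstrations in which each instance has boundedly many correct labels \cite{HMP26}.

\paragraph{Ramsey theory and model theory.}
Ramsey theorems for pairs of tree nodes are proved in \cite{FHM24}, with tower-type bounds for incomparable pairs. They would give a qualitative form of our Theorem~\ref{thm:ramsey}. We use bounded VC dimension to obtain a singly exponential bound. Isolation trees resemble the tree property \(\mathrm{SOP}_2\) \cite{DS04}, and Lemma~\ref{lem:closure} is modeled on model-theoretic ranks and algebraic closure.

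\section{Preliminaries}

\subsection{Generation on a pool}

Let \(\X\) be countably infinite and let \(\Hc\subseteq\{0,1\}^{\X}\) be nonempty. We identify a language \(h\) with its support. A class is \emph{UUS} (has uniformly unbounded support) if all its languages are infinite. We assume this only where stated. We write \(\Ldim\) for Littlestone dimension and \(\log\) for the base-two logarithm.

Fix a horizon \(T\) and a pool \(Y\subseteq\X\), finite or infinite, with \(|Y|\geq T\). In round \(t\), the generator outputs \(\widehat x_t\), and then the adversary reveals a demonstration \(x_t\). Both points must lie in \(Y\setminus\{x_1,\ldots,x_{t-1}\}\). As in \cite{LRT26}, an output may be repeated while it is unrevealed. The regret against \(h\) is
\[
 \Reg_T(h):=\sum_{t=1}^T\bigl(h(x_t)-h(\widehat x_t)\bigr).
\]
If \(h\) contains all demonstrations, this is the number of mistakes for the target \(h\).

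Let \(\SMF_T(\Hc;Y)\) be the least worst-case regret of a deterministic generator that knows \(\Hc\), \(Y\), and \(T\). Let \(\MF_T(\Hc;Y)\) be the same value when \(h\) must contain all demonstrations, with value zero if no such play exists. Then \(\MF_T(\Hc;Y)\leq\SMF_T(\Hc;Y)\). For a UUS class and \(Y=\X\), these are the dimensions \(\MF_T(\Hc)\) and \(\SMF_T(\Hc)\) of \cite[Theorems 3.1 and 4.1]{LRT26}.

\begin{definition}[Hereditary no-regret generation]
Put
\[
 \MF^*_T(\Hc):=\sup_Y\MF_T(\Hc;Y),\qquad
 \SMF^*_T(\Hc):=\sup_Y\SMF_T(\Hc;Y).
\]
The class is \emph{hereditarily no-regret generatable} in the realizable sense if \(\MF^*_T(\Hc)=o(T)\), and in the agnostic sense if \(\SMF^*_T(\Hc)=o(T)\).
\end{definition}

\subsection{Trees}

The nodes of the tree of depth \(n\) are the binary strings of length at most \(n\). Its leaves are the strings of length \(n\). We write \(\nu\preceq\eta\) if \(\nu\) is a prefix of \(\eta\), and then say that \(\eta\) is \emph{below} \(\nu\). Of two incomparable nodes, the one with a zero at their first difference is to the \emph{left} of the other.

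A \emph{subtree with \(\ell\) levels} is a family of nodes \((u_\nu)_{|\nu|<\ell}\) such that \(u_{\nu a}\succeq u_\nu a\) for \(a\in\{0,1\}\) whenever both sides are defined.

\subsection{Standard facts}

The \emph{dual class} of \(\Hc\) consists of the functions \(h\mapsto h(x)\), for \(x\in\X\). Its VC dimension is the \emph{dual VC dimension} of \(\Hc\). In (F1)--(F3), the class has VC dimension at most \(v\), where \(v\geq1\). The constants \(c_0,c_1,c_2\) are universal.

\begin{itemize}
\item[(F1)] The class has at most \((n+1)^v\) traces on \(n\) points \cite{Sau72}. Its dual VC dimension is less than \(2^{v+1}\) \cite{Ass83}.

\item[(F2)] There is \(c_0\geq2\) with the following property. Let \(p\) be a finitely supported distribution, let \(\gamma\in(0,1]\), and let \(k\geq c_0v/\gamma^2\) be an integer. Some \(w_1,\ldots,w_k\) in the support of \(p\), with repetitions allowed, satisfy \(|\frac1k\sum_i h(w_i)-\E_ph|\leq\gamma\) for every \(h\) in the class \cite{Tal94}.

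\item[(F3)] Given a finitely supported distribution, measure distance by the probability of disagreement. For \(\varepsilon\in(0,1]\), the class has a partition into at most \(e(v+1)(4e/\varepsilon)^v\) parts of diameter at most \(\varepsilon\) \cite{Hau95}.

\item[(F4)] Let \(g_1,g_2,\ldots\) be at most \(m\) functions from a set of size at most \(M\) to \([-1,1]\). Let \(\mu_t(h)\) be proportional to \(\exp(\lambda\sum_{s<t}g_s(h))\), where \(\lambda=\sqrt{2\ln M/m}\). Then
\[
 \max_h\sum_tg_t(h)\leq\sum_t\E_{\mu_t}g_t+\sqrt{2m\ln M}.
\]
This is the exponential weights bound \cite[Theorem 2.2]{CL06}.

\item[(F5)] Every \(K\)-coloring of the nodes of a tree with \(K\ell\) levels has a monochromatic subtree with \(\ell\) levels \cite{Hod97,FHM24}.

\item[(F6)] A \emph{threshold sequence} of length \(n\) consists of points \(z_1,\ldots,z_n\) and languages \(h_1,\ldots,h_n\) with \(h_i(z_j)=1\) exactly when \(j\leq i\). A class has infinite Littlestone dimension if and only if it has arbitrarily long threshold sequences \cite{Hod97,ALMM19}.
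\end{itemize}

\section{Hereditary No-Regret Generation}\label{sec:main}

\subsection{Isolation dimension}

\begin{definition}[Isolation tree]
A \emph{\(k\)-isolation tree} of depth \(n\) assigns an example \(x_\nu\) to each non-root node \(\nu\), and \emph{witnesses} \(h_{\eta,1},\ldots,h_{\eta,k}\in\Hc\) to each leaf \(\eta\), so that
\[
 x_\nu\in h_{\eta,1}\cap\cdots\cap h_{\eta,k}
 \quad\Longleftrightarrow\quad \nu\preceq\eta.
\]
Witnesses may be repeated. Let \(\Idim_k(\Hc)\) be the supremum of the depths of such trees. The \emph{isolation dimension} is \(\Idim(\Hc):=\Idim_2(\Hc)\).

A \(2\)-isolation tree is \emph{oriented} if each leaf \(\eta\) has a witness \(h^L_\eta\) that excludes the labels of all nodes to its left, and a witness \(h^R_\eta\) that excludes the labels of all nodes to its right.
\end{definition}

The labels are distinct, since distinct nodes lie on different sets of branches. A subtree of an isolation tree is again an isolation tree: give each new leaf the witnesses of any old leaf below it. This operation preserves orientation.

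A shattered set of size \(2^{n+1}-2\) carries a \(1\)-isolation tree of depth \(n\), and hence an oriented one. By (F1),
\begin{equation}\label{eq:vc}
 \Idim(\Hc)\leq d\quad\Longrightarrow\quad
 \text{the VC and dual VC dimensions of \(\Hc\) are at most }2^{2^{d+2}}.
\end{equation}

\subsection{Characterization of hereditary no-regret generation}

\begin{theorem}[Characterization]\label{thm:main}
For every nonempty class \(\Hc\), the following are equivalent:
\begin{enumerate}
\item \(\Idim(\Hc)<\infty\);
\item \(\SMF^*_T(\Hc)=o(T)\);
\item \(\MF^*_T(\Hc)=o(T)\);
\item \(\MF^*_T(\Hc)<T/2\) for some \(T\geq1\).
\end{enumerate}
Moreover, for every \(d\) there is a constant \(C_d\) such that \(\Idim(\Hc)\leq d\) implies
\[
 \SMF^*_T(\Hc)\leq\frac{C_d\,T}{(\log T)^{1/9}}
 \qquad\text{for every }T\geq2.
\]
\end{theorem}

From now on we need not distinguish the two senses of hereditary no-regret generation. The constant in condition~4 is optimal. The class \(\Hc_{\rm two}\) has infinite isolation dimension, and alternating between the first unrevealed pool points of its two lists gives regret at most \(\lceil T/2\rceil\).

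The theorem follows from three results, proved in Appendix~\ref{app:main}. The first is the lower bound. It also shows that randomization does not move the boundary.

\begin{proposition}\label{prop:lower}
If \(\Idim_k(\Hc)\geq T\), then \(\MF_T(\Hc;Y)\geq T/k\) for some finite pool \(Y\). On this pool, every randomized generator makes at least \(T/(2k)\) expected mistakes for some target and demonstration sequence fixed in advance.
\end{proposition}

The second says that isolation trees with many witnesses account for all linear regret.

\begin{theorem}[Regret bound]\label{thm:generator}
Suppose the VC and dual VC dimensions of \(\Hc\) are at most \(v\), where \(v\geq1\). Let \(\gamma\in(0,1]\) and \(k=\lceil c_0v/\gamma^2\rceil\), and suppose \(D:=\Idim_k(\Hc)<\infty\). Then, for every \(T\geq1\),
\[
 \SMF^*_T(\Hc)\leq4\gamma T+c_12^k(D+1)T^{3/4}\sqrt{\log(2T)}.
\]
\end{theorem}

The generator treats two kinds of demonstrations differently. From the past it computes a short list of \emph{anticipated} examples, and it competes with these by exponential weights. Any other demonstration is \emph{surprising}. The list is built so that no small intersection of \(k\) languages contains many surprising demonstrations. By duality, a long run of surprising demonstrations can then be imitated afterward by unrevealed examples, simultaneously for all languages.

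The third result reduces any number of witnesses to two.

\begin{theorem}[Two witnesses suffice]\label{thm:ramsey}
Suppose the dual VC dimension of \(\Hc\) is at most \(v\), where \(v\geq1\). Let \(k\geq2\) and \(\ell\geq1\). If
\[
 \Idim_k(\Hc)\geq2^{\,c_2v\ell^2k^4\log^2(k\ell)},
\]
then \(\Hc\) has an oriented tree of depth \(\ell\).
\end{theorem}

In particular, a class of infinite isolation dimension has oriented trees of every depth. If its VC dimension is finite, this follows from the theorem and (F1). Otherwise, large shattered sets supply the trees.

\subsection{Consequences on the full example space}

By \cite[Theorem 4.2]{LRT26}, a UUS class with \(\SMF_T(\Hc)=o(T)\) has one deterministic anytime generator with sublinear regret. Taking \(Y=\X\) in Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}\label{cor:full}
Every UUS class of finite isolation dimension is agnostically no-regret generatable in the sense of \cite{LRT26}.
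\end{corollary}

The new condition lies strictly between the two classical ones.

\begin{proposition}\label{prop:between}
For every class,
\[
 \Ldim(\Hc)<\infty\ \Longrightarrow\ \Idim(\Hc)<\infty\ \Longrightarrow\ \VC(\Hc)<\infty,
\]
and neither implication reverses. In particular, for every \(r\) and every linear order on \(\X\), the unions of at most \(r\) intervals have finite isolation dimension.
\end{proposition}

For example, Corollary~\ref{cor:full} applies to unions of \(r\) prefix languages \(w\Sigma^*\), since each prefix language is a lexicographic interval. This class has infinite Littlestone dimension already for \(r=1\).

Hereditary generation can also be expressed inside the original model. For each nonempty finite \(Y\subseteq\X\), take a separate copy of \(Y\). For each trace of \(\Hc\) on \(Y\), create two languages. Each consists of the copy of that trace together with a private countably infinite set. Call the resulting countable UUS class \(\Hc^\sharp\).

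\begin{proposition}\label{prop:pad}
We have \(\Idim(\Hc^\sharp)\leq\Idim(\Hc)+2\). If \(k\geq2\) and \(\Idim_k(\Hc)\geq T\), then \(\MF_T(\Hc^\sharp)\geq T/k\). Consequently, \(\Hc^\sharp\) is no-regret generatable, in either sense of \cite{LRT26}, if and only if \(\Idim(\Hc)<\infty\).
\end{proposition}

\section{The Range of Generation Rates}\label{sec:rates}

Littlestone classes admit \(O(\log T)\) realizable mistakes \cite[Theorem 6.1]{LRT26}. Under finite isolation dimension, the optimal rate can be close to linear.

\begin{theorem}\label{thm:slow}
There is a countable UUS class \(\Hc\) with \(\Idim(\Hc)<\infty\) and
\[
 \MF_T(\Hc)\geq\frac{T}{1+\log T}\qquad\text{for every }T\geq2.
\]
\end{theorem}

The construction uses one witness for each dyadic scale of depth. Together, the \(k\) scales isolate branches of length \(2^k-1\), but pairs of languages cannot isolate the branches of a deep tree. With Theorem~\ref{thm:main}, this shows that for each sufficiently large fixed \(d\), the worst rate at isolation dimension at most \(d\) is \(T/(\log T)^{\Theta(1)}\). This holds in both games, with or without pools.

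Slow realizable rates require \(\Idim_k\) to grow with \(k\).

\begin{theorem}\label{thm:closed}
If \(D:=\sup_k\Idim_k(\Hc)<\infty\) and \(v:=\max\{1,\VC(\Hc)\}\), then
\[
 \MF^*_T(\Hc)\leq(D+1)\bigl(v(2D+3+\log T)+1\bigr).
\]
Hence a class closed under pairwise intersections has either \(\MF^*_T(\Hc)=O(\log T)\), or \(\MF^*_T(\Hc)=T\) for every \(T\).
\end{theorem}

Both theorems are proved in Appendix~\ref{app:rates}.

\section{From Generation to Prediction}\label{sec:prediction}

The class \(\Hc_{\rm two}\) shows that hereditary no-regret generation is not closed under unions. The classes that can always be added safely are exactly the online learnable ones.

\begin{theorem}\label{thm:union}
A class \(\Hc\) has finite Littlestone dimension if and only if \(\Hc\cup\Gc\) is hereditarily no-regret generatable for every hereditarily no-regret generatable class \(\Gc\) on \(\X\).
\end{theorem}

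The left witnesses of an oriented tree contain a long threshold sequence, and so do the right witnesses. A Littlestone class can supply neither. Conversely, a long threshold sequence supplies the witnesses for one side, and a suitable linear order supplies the other. The proof is in Appendix~\ref{app:prediction}.

\section{Conclusion and Future Work}

One configuration decides hereditary no-regret generation, whether the demonstrations are realizable or arbitrary. In particular, the separation between constant realizable mistakes and linear agnostic regret in \cite{LRT26} cannot hold uniformly over pools.

Three questions remain. The optimal exponent of \(\log T\) lies between \(1/9\) and \(1\), and we do not determine it. We do not know whether \(O(\log T)\) in Theorem~\ref{thm:closed} can be replaced by a constant. Finally, our generator is not computationally efficient, and the constants \(C_d\) are very large.

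\section*{AI Disclosure}
This paper, including its proofs, was produced by an AI system.

\begin{thebibliography}{ALMM19}
\bibitem[ALMM19]{ALMM19} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
\bibitem[Ass83]{Ass83} P. Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier}, 33(3), 1983.
\bibitem[CL06]{CL06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[DS04]{DS04} M. D\v zamonja and S. Shelah. On \(\triangleleft^*\)-maximality. \emph{Ann. Pure Appl. Logic}, 125, 2004.
\bibitem[FHM+24]{FHM24} S. Fioravanti, S. Hanneke, S. Moran, H. Schefler, and I. Tsubari. Ramsey theorems for trees and a general `private learning implies online learning' theorem. \emph{FOCS}, 2024. arXiv:2407.07765.
\bibitem[Hau95]{Hau95} D. Haussler. Sphere packing numbers for subsets of the Boolean \(n\)-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.
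\bibitem[HKMV25]{HKMV25} S. Hanneke, A. Karbasi, A. Mehrotra, and G. Velegkas. On union-closedness of language generation. \emph{NeurIPS}, 2025.
\bibitem[HMP+26]{HMP26} S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
\bibitem[Hod97]{Hod97} W. Hodges. \emph{A Shorter Model Theory}. Cambridge University Press, 1997.
\bibitem[JLB+26]{JLB26} N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. \emph{ICLR}, 2026.
\bibitem[KM24]{KM24} J. Kleinberg and S. Mullainathan. Language generation in the limit. \emph{NeurIPS}, 2024.
\bibitem[KPR26]{KPR26} J. Kleinberg, C. Peale, and O. Reingold. Mistake-bounded language generation. arXiv:2605.10809, 2026.
\bibitem[LRT25]{LRT25} J. Li, V. Raman, and A. Tewari. Generation through the lens of learning theory. \emph{COLT}, 2025.
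\bibitem[LRT26]{LRT26} J. Li, V. Raman, and A. Tewari. No-regret language generation. arXiv:2610.23641, 2026.
\bibitem[PWZ26]{PWZ26} D. Panigrahi, F. Wei, and I. Zhang. Hallucination rates in language generation. arXiv:2607.23361, 2026.
\bibitem[Sau72]{Sau72} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13, 1972.
\bibitem[Tal94]{Tal94} M. Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22, 1994.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let \(Y\) be the set of labels of a \(k\)-isolation tree of depth \(T\), and identify labels with nodes. Before round \(t\), the adversary has revealed the nonempty prefixes of a node \(\nu\) of length \(t-1\). The output is therefore not a prefix of \(\nu\). It lies below at most one child of \(\nu\), and the adversary reveals a child that it does not lie below.

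No output belongs to the final branch. All \(k\) witnesses of this branch contain the demonstrations, and each output is rejected by at least one of them. Some witness thus has at least \(T/k\) mistakes.

For a randomized generator, choose a leaf and one of its \(k\) witnesses uniformly, and reveal the branch in order. Given the past, an output lies on the branch with probability at most \(1/2\). An output off the branch is rejected with conditional probability at least \(1/k\). The expected number of mistakes is at least \(T/(2k)\), and some fixed leaf and witness attain this bound.
\end{proof}

\subsection{Anticipating points of small sets}

The first lemma builds the short list. It says that the points of a small set can escape a suitably updated list only a bounded number of times.

\begin{lemma}\label{lem:closure}
Let \(\Cc\) be a family of subsets of \(Y\), each of size at most \(N\), where \(N\geq1\). Suppose \(\Cc\) has no \(1\)-isolation tree of depth \(D+1\), and put \(b:=2^{2D+3}N\). One can assign to each finite \(A\subseteq Y\) a set \(\Gamma(A)\subseteq Y\) of size less than \(b\), so that no member of \(\Cc\) contains points \(z_1,\ldots,z_{D+1}\) satisfying
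\[
 z_i\notin\Gamma(\{z_1,\ldots,z_{i-1}\})\qquad\text{for every }i.
\]
\end{lemma}

\begin{proof}
Let \(\Rc_0\) consist of all subsets of members of \(\Cc\). Let \(\Rc_{r+1}\) consist of the sets \(A\) for which at least \(b\) points \(z\in Y\) satisfy \(A\cup\{z\}\in\Rc_r\). By induction, each \(\Rc_r\) is closed under taking subsets. It follows that \(\Rc_{r+1}\subseteq\Rc_r\).

Put \(n:=D+1\). We claim that \(\Rc_n\) is empty. Otherwise it contains the empty set. For each \(r\) and \(A\in\Rc_{r+1}\), fix \(b\) candidates \(z\) as in the definition. For each \(A\in\Rc_0\), fix a set \(C(A)\in\Cc\) containing \(A\).

Label the tree of depth \(n\) at random, starting from \(A_\varnothing=\varnothing\). Given \(A_\nu\in\Rc_{n-|\nu|}\) with \(|\nu|<n\), draw \(x_{\nu0}\) and \(x_{\nu1}\) independently and uniformly from its candidates, and put \(A_{\nu a}:=A_\nu\cup\{x_{\nu a}\}\). Give the leaf \(\eta\) the witness \(C(A_\eta)\), which contains its branch.

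Let \(\nu\not\preceq\eta\). Condition on the labels of the prefixes of \(\eta\) and of the proper prefixes of \(\nu\). Then \(C(A_\eta)\) is fixed, and \(x_\nu\) is uniform on \(b\) points. Hence
\[
 \Pr[x_\nu\in C(A_\eta)]\leq N/b=2^{-2n-1}.
\]
There are fewer than \(2^{2n+1}\) pairs \((\nu,\eta)\). Some outcome is therefore a \(1\)-isolation tree of depth \(D+1\), a contradiction.

Each \(A\in\Rc_0\) now has a rank \(r(A)\in\{0,\ldots,D\}\), the largest \(r\) with \(A\in\Rc_r\). Define
\[
 \Gamma(A):=\{z\in Y:A\cup\{z\}\in\Rc_{r(A)}\},
\]
and put \(\Gamma(A):=\varnothing\) if \(A\notin\Rc_0\). Maximality of the rank gives \(|\Gamma(A)|<b\). A sequence as in the statement would decrease the rank \(D+1\) times while staying in \(\Rc_0\), which is impossible.
\end{proof}

\subsection{Proof of the regret bound}

Fix \(v,\gamma,k,D\) as in Theorem~\ref{thm:generator}, a horizon \(T\), and a pool \(Y\). Replacing \(\Hc\) by its closure in \(\{0,1\}^{\X}\) changes none of its traces on finite sets. It therefore changes neither the dimensions nor the regret, and we assume that \(\Hc\) is compact. Put \(N:=kT\) and
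\[
 \Cc:=\{C=Y\cap h_1\cap\cdots\cap h_k:\ h_1,\ldots,h_k\in\Hc,\ |C|\leq N\}.
\]
This family has no \(1\)-isolation tree of depth \(D+1\).

The next lemma shows that a set with few points in each member of \(\Cc\) can be imitated while avoiding any \(N\) prescribed points.

\begin{lemma}\label{lem:substitute}
Suppose \(|Y|>N\). Let \(Q\geq1\) and \(B\geq0\), and let \(Z\subseteq Y\) satisfy \(|Z|\leq Q\) and \(|Z\cap C|\leq B\) for every \(C\in\Cc\). For every \(E\subseteq Y\) with \(|E|\leq N\), there are \(w_1,\ldots,w_k\in Y\setminus E\) such that
\[
 \frac1k\sum_{i=1}^kh(w_i)\geq\frac{|Z\cap h|}{Q}-4\gamma-\frac{2^kB}{Q}
 \qquad\text{for every }h\in\Hc.
\]
\end{lemma}

\begin{proof}
Put \(s(h):=|Z\cap h|/Q\) and \(\beta:=2^kB/Q\). By (F2), it suffices to find a finitely supported distribution \(p\) on \(Y\setminus E\) with \(\E_ph\geq s(h)-\beta-3\gamma\) for all \(h\). Suppose there is none.

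Let \(W\subseteq Y\setminus E\) be finite and nonempty. Apply the minimax theorem to the finitely many traces on \(W\cup Z\). It gives a finitely supported distribution \(\mu\) on \(\Hc\) such that
\[
 \E_{h\sim\mu}[s(h)-h(w)]>\beta+3\gamma\qquad\text{for every }w\in W.
\]
By (F2) for the dual class, there are \(h_1,\ldots,h_k\in\Hc\) whose average \(q\) is within \(\gamma\) of \(\E_\mu h\) at every point. Since \(|Z|\leq Q\),
\begin{equation}\label{eq:gap}
 \frac1Q\sum_{z\in Z}q(z)-q(w)\geq\beta+\gamma
\end{equation}
for every \(w\in W\). For each \(w\), this inequality defines a closed subset of the compact space \(\Hc^k\). We have shown that these subsets have the finite intersection property. Hence one tuple satisfies \eqref{eq:gap} for all \(w\in Y\setminus E\).

For this tuple, let \(\alpha\) be the maximum of \(q\) on \(Y\setminus E\). It exists because \(q\) takes finitely many values. Suppose \(z\in Z\) has \(q(z)>\alpha\), and put \(I:=\{i:h_i(z)=1\}\), which is nonempty. On the set
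\[
 C_I:=Y\cap\bigcap_{i\in I}h_i
\]
we have \(q\geq q(z)>\alpha\). Thus \(z\in C_I\subseteq E\), and so \(C_I\in\Cc\). There are at most \(2^k\) choices of \(I\). Therefore at most \(2^kB\) points of \(Z\) have \(q(z)>\alpha\), and
\[
 \frac1Q\sum_{z\in Z}q(z)\leq\alpha+\beta.
\]
This contradicts \eqref{eq:gap} at a point \(w\) with \(q(w)=\alpha\).
\end{proof}

\paragraph{Proof idea.}
We restart exponential weights in blocks, each with its own finite working set. A surprising demonstration may lie outside this set, so we cannot update on it. We update instead on an average of earlier surprising demonstrations. Each surprising demonstration is eventually counted with total weight one, apart from a short backlog. Lemma~\ref{lem:substitute} supplies so many disjoint imitations of each average that the adversary cannot reveal a point from all of them.

\begin{proof}[Proof of Theorem~\ref{thm:generator}]
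Put
\[
 m:=\lceil T^{1/2}\rceil,\qquad Q:=\lceil T^{3/4}\rceil,\qquad
 \varepsilon:=4\gamma+\frac{2^kDm}{Q}.
\]
Take \(b\) and \(\Gamma\) from Lemma~\ref{lem:closure}. For finite \(S\subseteq Y\), define
\[
 \cl(S):=\bigcup\{\Gamma(A):A\subseteq S,\ |A|\leq D\}.
\]
If \(|Y|\leq N\), put \(\cl(S):=Y\) instead. In that case no demonstration will be surprising, and the substitutes below are omitted. In both cases \(|\cl(S)|\leq b(|S|+1)^D\).

\medskip\noindent\emph{Surprising demonstrations.}
Divide the rounds into blocks of length \(m\), the last possibly shorter. In a given block, let \(S\) be the set of demonstrations from earlier blocks. A demonstration in this block is \emph{anticipated} if it belongs to \(\cl(S)\), and \emph{surprising} otherwise. List all surprising demonstrations in order as \(f_1,f_2,\ldots\).

A member of \(\Cc\) contains surprising demonstrations from at most \(D\) blocks. Indeed, one from each of \(D+1\) blocks would form a sequence forbidden by Lemma~\ref{lem:closure}. So each member of \(\Cc\) contains at most \(Dm\) of the \(f_i\).

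\medskip\noindent\emph{Substitutes.}
For \(j\geq1\), put
\[
 Z_j:=\{f_i:i\geq1,\ j-m-Q<i\leq j-m\},\qquad s_j(h):=\frac{|Z_j\cap h|}{Q}.
\]
Suppose \(j_0\) surprising demonstrations precede the current block. For \(j_0<j\leq j_0+m\), the set \(Z_j\) is contained in \(S\) and is known when the block starts.

For each such \(j\), apply Lemma~\ref{lem:substitute} \(T\) times with \(Z=Z_j\) and \(B=Dm\). Each time, let \(E\) be the union of the tuples already chosen for this \(j\). This gives \(T\) pairwise disjoint \(k\)-tuples, the \emph{substitutes} for \(Z_j\), each satisfying
\begin{equation}\label{eq:sub}
 \frac1k\sum_{i=1}^kh(w_i)\geq s_j(h)-\varepsilon\qquad\text{for every }h\in\Hc.
\end{equation}
Fewer than \(T\) points are revealed before any round. So at least one substitute for \(Z_j\) is always entirely unrevealed.

\medskip\noindent\emph{The generator.}
Let the working set \(F\) of the block be the union of \(S\), \(\cl(S)\), and these substitutes. It contains an unrevealed point in every round of the block. By (F1), the number of traces of \(\Hc\) on \(F\) is at most
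\[
 M:=\bigl(1+T+b(T+1)^D+mkT\bigr)^v.
\]
Start a new copy of (F4) on these traces. In round \(t\), put \(q_t(z):=\E_{h\sim\mu_t}h(z)\) for \(z\in F\), and output an unrevealed point \(\widehat x_t\in F\) that maximizes \(q_t\). After seeing \(x_t\), update with
\[
 g_t(h):=
 \begin{cases}
 h(x_t)-h(\widehat x_t),&\text{if \(x_t\) is anticipated},\\
 s_j(h)-h(\widehat x_t),&\text{if \(x_t=f_j\)}.
 \end{cases}
\]
This function takes values in \([-1,1]\) and depends only on the trace of \(h\) on \(F\).

\medskip\noindent\emph{The regret.}
If \(x_t\) is anticipated, then it was an available point of \(F\), so \(\E_{\mu_t}g_t\leq0\). If \(x_t=f_j\), apply \eqref{eq:sub} to a substitute that was unrevealed before round \(t\). This gives
\[
 \E_{\mu_t}s_j\leq\frac1k\sum_iq_t(w_i)+\varepsilon\leq q_t(\widehat x_t)+\varepsilon.
\]
Thus \(\E_{\mu_t}g_t\leq\varepsilon\) in every round. Summing (F4) over the blocks yields, for every \(h\in\Hc\),
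\[
 \sum_{t=1}^Tg_t(h)\leq\varepsilon T+\lceil T/m\rceil\sqrt{2m\ln M}.
\]
Let \(J\) be the total number of surprising demonstrations. Each \(f_i\) with \(i\leq J-m-Q\) lies in exactly \(Q\) of the sets \(Z_1,\ldots,Z_J\). Therefore
\[
 \Reg_T(h)-\sum_{t=1}^Tg_t(h)=\sum_{j=1}^J\bigl(h(f_j)-s_j(h)\bigr)\leq m+Q.
\]
Finally, \(mT/Q\), \(m+Q\), and \(\lceil T/m\rceil\sqrt m\) are all \(O(T^{3/4})\). Since \(v\leq k\), we also have \(\ln M=O(k(D+1)\log(2kT))\), and hence \(\sqrt{\ln M}=O(2^k(D+1)\sqrt{\log(2T)})\). All implicit constants are universal, and the theorem follows.
\end{proof}

\subsection{Reducing to two witnesses}

\paragraph{Proof idea.}
We first pass to a tree in which each subtree hanging off a branch is excluded by a single witness. For this we follow random branches and keep only nodes that a random witness rarely distinguishes. We then make the index of the excluding witness depend only on whether the branch turns left or right.

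\begin{proof}[Proof of Theorem~\ref{thm:ramsey}]
Put \(r:=k^2\ell\), and let \(n\) be the least positive integer with \(2^n\geq(2kn)^r\). Then \(n=O(k^2\ell\log(k\ell))\) and \(n\geq\log k\). Put
\[
 \delta:=2^{-2n-3},\qquad
 M:=\bigl\lceil e(v+1)(4ek/\delta)^v\bigr\rceil,\qquad
 L_j:=(M/\delta)^{n-j}\quad(0\leq j\leq n).
\]
Since \(\log L_0=O(vn^2)\), a suitable \(c_2\) guarantees a \(k\)-isolation tree of depth \(L_0\). We identify its non-root nodes with their labels. A leaf \emph{distinguishes} two nodes if one of its witnesses contains exactly one of them.

\medskip\noindent\emph{Step 1: one witness for each side subtree.}
For a node \(u\), draw a uniform leaf below \(u\) and a uniform witness of that leaf. Apply (F3) to the dual class, with this distribution and \(\varepsilon=\delta/k\). This partitions the non-root nodes into at most \(M\) parts, called \emph{\(u\)-cells}. A uniform leaf below \(u\) distinguishes any two given nodes of one \(u\)-cell with probability at most \(\delta\).

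We define random nodes \(u_\sigma\) and sets \(A_\sigma\) for binary strings \(\sigma\) of length at most \(n\). Let \(u_\varnothing\) be the root, and let \(A_\varnothing\) contain all other nodes. For \(|\sigma|=j<n\), perform the following step independently for each \(a\in\{0,1\}\).
\begin{quote}
Draw \(J\) uniformly from \(\{1,\ldots,L_j\}\). Walk down from \(u_\sigma\) by fair coin flips. Let \(u_{\sigma a}\) be the \(J\)-th node of \(A_\sigma\) met strictly below \(u_\sigma\). If there is no such node, the step is \emph{stuck}, and \(u_{\sigma a}\) is the leaf reached. Let \(A_{\sigma a}\) be the intersection of \(A_\sigma\) with the \(u_\sigma\)-cell of \(u_{\sigma a}\).
\end{quote}
For \(|\sigma|=n\), continue the walk from \(u_\sigma\) to a leaf \(\eta_\sigma\). We bound three kinds of bad events.

\emph{A stuck step.} Fix \(\sigma\) of length \(n\). The walks along \(\sigma\) concatenate to a uniform branch that is independent of the integers \(J\). Condition on this branch. Consider the assertion that, for the prefix \(\pi\) of \(\sigma\) of length \(j\), the branch contains at least \(L_j\) nodes of \(A_\pi\) strictly below \(u_\pi\). It holds for \(j=0\). If it holds for \(j\), the next step is not stuck. It then fails for \(j+1\) only if the selected node is among the last \(L_{j+1}\) nodes of \(A_\pi\) on the branch in its \(u_\pi\)-cell. This has probability at most \(ML_{j+1}/L_j=\delta\). So some step along \(\sigma\) is stuck with probability at most \(n\delta\).

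\emph{Comparable siblings.} Suppose the two steps from \(u_\sigma\), with \(|\sigma|=j<n\), use integers \(J,J'\) and are not stuck. If \(u_{\sigma0}\) and \(u_{\sigma1}\) are comparable, the first \(\min\{J,J'\}\) coins of the two walks agree. This event has probability at most \(\E[2^{-J}+2^{-J'}]\leq2/L_j\leq2\delta\).

\emph{A distinguished pair.} Fix \(\pi\), a bit \(a\), a string \(\tau\succeq\pi a\), and a string \(\sigma\succeq\pi(1-a)\) of length \(n\). Condition on the steps leading to \(u_\tau\). Then \(\eta_\sigma\) is a uniform leaf below \(u_\pi\). So the probability that \(u_\tau\) and \(u_{\pi a}\) share a \(u_\pi\)-cell and are distinguished by \(\eta_\sigma\) is at most \(\delta\). The pair \((\sigma,\tau)\) determines \(\pi\) and \(a\), so there are fewer than \(2^{2n+1}\) such events.

The total probability of the bad events is at most
\[
 \delta\,(n2^n+2^{n+1}+2^{2n+1})\leq\tfrac12.
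\]
Fix an outcome with none of them. The nodes \(u_\sigma\), with the witnesses of the leaves \(\eta_\sigma\), form a \(k\)-isolation tree of depth \(n\). For \(\tau\succeq\pi a\) we have \(u_\tau\in A_{\pi a}\), so \(u_\tau\) and \(u_{\pi a}\) share a \(u_\pi\)-cell. For \(\sigma\succeq\pi(1-a)\), a witness of \(\eta_\sigma\) that excludes \(u_{\pi a}\) therefore excludes every such \(u_\tau\).

From now on we work in this tree of depth \(n\). For each leaf \(\eta\) and proper prefix \(\pi\) of \(\eta\), fix the index \(c(\eta,\pi)\) of a witness of \(\eta\) that excludes every node below the other child of \(\pi\), including that child.

\medskip\noindent\emph{Step 2: removing the dependence on the leaf.}
The \emph{splitting nodes} of a set of leaves are the longest common prefixes of its pairs of distinct elements. We claim that every set \(\Lambda\) of at least \((2kn)^j\) leaves contains a set \(\Lambda'\) of \(2^j\) leaves with two properties. First, its splitting nodes form a subtree with \(j\) levels. Second, for each splitting node \(\pi\) and bit \(a\), the index \(c(\eta,\pi)\) has one value \(c_a(\pi)\) for all \(\eta\in\Lambda'\) below \(\pi a\).

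The case \(j=0\) is trivial. For \(j\geq1\), descend from the root, always entering a child with at least as many leaves of \(\Lambda\) as its sibling. The \(n\) abandoned children together hold \(|\Lambda|-1\geq|\Lambda|/2\) leaves of \(\Lambda\). So at some node \(\pi\), both children hold at least \(|\Lambda|/(2n)\). On each side keep the leaves with the most frequent value of \(c(\eta,\pi)\). At least \((2kn)^{j-1}\) remain on each side, and induction proves the claim.

\medskip\noindent\emph{Step 3: removing the dependence on the node.}
Apply the claim to all \(2^n\) leaves with \(j=r\). Color each splitting node \(\pi\) by \((c_0(\pi),c_1(\pi))\). By (F5), there is a subtree \((\pi_\nu)_{|\nu|<\ell}\) of splitting nodes with a single color \((i_0,i_1)\).

Form a tree of depth \(\ell\) by giving node \(\nu a\) the label of \(\pi_\nu a\). For a new leaf \(\nu a\), choose \(\eta\in\Lambda'\) below \(\pi_\nu a\), and put \(h^R:=h_{\eta,i_0}\) and \(h^L:=h_{\eta,i_1}\). Both contain the new branch. A node to the right of this branch hangs off a splitting node at which \(\eta\) turns left, so \(h^R\) excludes it. In the same way, \(h^L\) excludes every node to the left. The tree is oriented.
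\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implications \(2\Rightarrow3\Rightarrow4\) are immediate. Proposition~\ref{prop:lower} with \(k=2\) gives \(4\Rightarrow1\). It remains to prove the quantitative bound, which gives \(1\Rightarrow2\).

Let \(\Idim(\Hc)\leq d\), and take \(v=2^{2^{d+2}}\) as in \eqref{eq:vc}. There is no oriented tree of depth \(d+1\). By Theorem~\ref{thm:ramsey},
\[
 \log\bigl(1+\Idim_k(\Hc)\bigr)=O_d(k^4\log^2k)\qquad(k\geq2).
\]
Apply Theorem~\ref{thm:generator} with \(\gamma=(\log T)^{-1/9}\). Then \(k=O_d((\log T)^{2/9})\), and
\[
 \log\bigl(2^k(D+1)\bigr)=O_d\bigl((\log T)^{8/9}(\log\log(4T))^2\bigr)=o(\log T).
\]
The regret is therefore at most \(4T(\log T)^{-1/9}+T^{3/4+o(1)}\), where the \(o(1)\) term depends only on \(d\) and \(T\).
\end{proof}

\subsection{Proofs of the consequences}

The next lemma finds a long alternation between a branch and the nodes on one side of it.

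\begin{lemma}\label{lem:alternate}
For every \(s\), every sufficiently deep tree with a linear order on its non-root nodes has nodes \(a_1,b_1,\ldots,a_s,b_s\) with the following properties:
\begin{enumerate}
\item the sequence \(b_1,a_1,b_2,a_2,\ldots,b_s,a_s\) is strictly monotone;
\item either \(b_i\) is left of \(a_i\) for every \(i\), or \(b_i\) is right of \(a_i\) for every \(i\);
\item the nodes \(a_j,b_j\) with \(j>i\) lie below \(a_i\). Some leaf below \(a_i\) is left of all of them, and some leaf below \(a_i\) is right of all of them.
\end{enumerate}
\end{lemma}

\begin{proof}
We run \(4s\) rounds and maintain a subtree \(U\) from which all later nodes are chosen. Initially \(U\) is the whole tree.

In a round, take three grandchildren in \(U\) of its root, and let \(a\) be their median in the order. From \(a\), move in \(U\) once to the left and then once to the right. Let \(U'\) be the part of \(U\) below the node reached. The two directions not taken give the leaves in property~3. Color the nodes of \(U'\) according to whether they are larger than \(a\), and replace \(U\) by a monochromatic subtree of \(U'\). Let \(b\) be the one of the three nodes that lies on the opposite side of \(a\), in the order, from the new \(U\).

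By (F5), a round reduces the number of levels from \(r\) to at least \(\lfloor(r-4)/2\rfloor\). A deep enough tree thus permits all \(4s\) rounds. Keep \(s\) rounds that agree on whether \(b<a\) and on whether \(b\) is left of \(a\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:between}]
Suppose \(\Idim(\Hc)=\infty\), so that \(\Hc\) has oriented trees of every depth \(n\). For the leaves \(\eta_i=0^i1^{n-i}\) and \(1\leq i,j\leq n\),
\begin{equation}\label{eq:threshold}
 h^L_{\eta_i}(x_{0^j})=1\quad\Longleftrightarrow\quad j\leq i.
\end{equation}
By (F6), \(\Ldim(\Hc)=\infty\). This proves the first implication, and \eqref{eq:vc} proves the second.

Suppose unions of \(r\) intervals had oriented trees of every depth. Order the nodes by their labels and apply Lemma~\ref{lem:alternate} with \(s=r+1\). One witness of a leaf below \(a_s\) contains every \(a_i\) and no \(b_i\). It needs at least \(r+1\) intervals, a contradiction.

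Intervals in an infinite linear order have arbitrarily long threshold sequences, so the first implication does not reverse. The class \(\Hc_{\rm two}\) has at most \(2(n+1)\) traces on \(n\) points and infinite isolation dimension, so the second does not reverse.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pad}]
Consider a \(2\)-isolation tree for \(\Hc^\sharp\) of depth \(n\geq3\). The label of a non-leaf node is not private, since otherwise all leaves below it would have the same witnesses. So \(x_0\) lies in the copy of some finite \(Y\), and all witnesses of leaves below node \(0\) come from that copy. The labels \(x_{0\nu}\) with \(1\leq|\nu|\leq n-2\) then lie in the same copy. They give a \(2\)-isolation tree of depth \(n-2\) for \(\Hc\).

For the lower bound, play the adversary of Proposition~\ref{prop:lower} on the copy of its pool. If an output lies outside this copy, reveal either child. Since \(k\geq2\) and each trace occurs twice, the final \(k\) witnesses can be chosen in \(\Hc^\sharp\) with at least two different private sets. Their intersection in the whole example space is exactly the revealed branch. So one of them rejects at least \(T/k\) outputs. The last assertion follows from these two bounds and Corollary~\ref{cor:full}.
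\end{proof}

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}

\subsection{A nearly linear rate}

\paragraph{Proof idea.}
A node off a branch determines two integers: its depth and the depth at which it leaves the branch. We assign it to the witness indexed by the highest bit in which they differ, as in the classical coloring of shift graphs. If a language alternates several times along a suitable order, its index can be read off from the points it excludes. This rules out deep oriented trees.

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let \(\X\) be the set of nonempty binary strings. For an integer \(c\geq0\), let \(\phi_c(z)\) be the prefix of \(z\) of length \(2^c\lfloor|z|/2^c\rfloor\). For each finite string \(\eta\), define \(h_{\eta,c}\) by
\[
 h_{\eta,c}(z)=0\quad\Longleftrightarrow\quad
 \phi_{c+1}(z)\preceq\eta\ \text{ and }\ \phi_c(z)\not\preceq\eta.
\]
Let \(\Fc\) be the class of all these languages. We show that \(\Hc=\Fc^\sharp\) works.

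\medskip\noindent\emph{The mistake bound.}
Let \(T\geq2\) and \(k=1+\lfloor\log T\rfloor\), so that \(T<2^k\). Label the tree of depth \(T\) by its own nodes, and give the leaf \(\eta\) the witnesses \(h_{\eta,0},\ldots,h_{\eta,k-1}\). They contain every nonempty prefix of \(\eta\). For any other non-root node \(z\), the string \(\phi_0(z)=z\) is not a prefix of \(\eta\), while the empty string \(\phi_k(z)\) is. So some witness excludes \(z\). Thus \(\Idim_k(\Fc)\geq T\), and Proposition~\ref{prop:pad} gives the mistake bound. By the same proposition, it remains to prove \(\Idim(\Fc)<\infty\).

\medskip\noindent\emph{An order on the examples.}
To compare distinct \(z,z'\), take the largest \(c\) with \(\phi_c(z)\neq\phi_c(z')\), and compare these two prefixes first by length and then lexicographically. This is a lexicographic order on the sequences \((\ldots,\phi_1(z),\phi_0(z))\). Since \(\phi_c\) determines \(\phi_{c'}\) for \(c'\geq c\), each fiber of \(\phi_c\) is an interval.

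Fix \(h=h_{\eta,c}\). Call the fibers of \(\phi_{c+1}\) its \emph{cells}, and call \(\phi_{c+1}(z)\) the \emph{top} of \(z\). We need two observations.

\begin{itemize}
\item[(a)] No cell contains a monotone sequence on which \(h\) takes the values \(0,1,0,1,0,1,0\).
\end{itemize}
Indeed, suppose a cell contains a zero of \(h\). Then its top is a prefix of \(\eta\), and the ones of \(h\) in the cell are the points with \(\phi_c(z)\preceq\eta\). Within the cell, \(\phi_c(z)\) has only two possible lengths. So the ones lie in at most two fibers of \(\phi_c\), and each fiber is an interval on which \(h\) is constant.

\begin{itemize}
\item[(b)] If \(h\) excludes \(z<z'\) and these lie in different cells, then \(|z|<|\phi_{c+1}(z')|\). Moreover, \(c\) is the unique index with \(\phi_{c+1}(z)\preceq z'\) and \(\phi_c(z)\not\preceq z'\).
\end{itemize}
Indeed, the two tops are distinct prefixes of \(\eta\). By the definition of the order, the top of \(z\) is the shorter one. Their lengths differ by at least \(2^{c+1}\), which gives the inequality. Both \(\eta\) and \(z'\) extend the top of \(z'\). Hence a prefix of \(z\) is a prefix of \(\eta\) exactly when it is a prefix of \(z'\). Uniqueness holds because the strings \(\phi_0(z),\phi_1(z),\ldots\) form a decreasing chain of prefixes.

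\medskip\noindent\emph{No deep oriented tree.}
Suppose \(\Idim(\Fc)=\infty\). Take a sufficiently deep oriented tree, order its nodes by their labels, and apply Lemma~\ref{lem:alternate} with \(s=8\). By symmetry, assume that each \(b_i\) is left of \(a_i\). We now write \(a_i,b_i\) also for the labels.

Let \(h\) be the left witness of a leaf below \(a_8\). Let \(h'\) be the left witness of a leaf below \(a_3\) that is right of all \(a_j,b_j\) with \(j>3\). Both exclude every \(b_i\) and contain \(a_1,a_2,a_3\). In addition, \(h\) contains every \(a_i\), whereas \(h'(a_4)=0\).

By (a), the points \(b_1,b_4\) lie in different cells of \(h\), and also in different cells of \(h'\). By (b), this pair of points determines the index of each language. So \(h=h_{\eta,c}\) and \(h'=h_{\eta',c}\) with the same \(c\), and the two languages have the same cells.

By (a) for \(h\), the points \(b_5,b_8\) also lie in different cells. Since cells are intervals, the cell of \(a_4\) contains neither \(b_1\) nor \(b_8\). Let \(z'\) be whichever of \(b_1,b_8\) is larger than \(a_4\). Applying (b) to \(h'\) gives \(|a_4|<|\phi_{c+1}(z')|\). Both languages exclude \(z'\), so both \(\eta\) and \(\eta'\) extend \(\phi_{c+1}(z')\). They therefore agree in their first \(|a_4|\) symbols, which forces \(h(a_4)=h'(a_4)\). This is a contradiction.
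\end{proof}

\subsection{Intersection-closed classes}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Fix \(T\) and a pool \(Y\). Let \(\Cc\) consist of the sets of size at most \(T\) obtained by intersecting \(Y\) with a nonempty subfamily of \(\Hc\). Finitely many languages suffice to exclude finitely many points, so \(\Cc\) has no \(1\)-isolation tree of depth \(D+1\). Take \(\Gamma\) from Lemma~\ref{lem:closure}, with \(b=2^{2D+3}T\).

The generator keeps a set \(A\), initially empty. A phase ends when a demonstration falls outside \(\Gamma(A)\), and that demonstration is then added to \(A\). At the start of a phase, every trace of \(\Hc\) on \(\Gamma(A)\) receives weight one. By (F1), the total weight is at most \(b^v\).

A round is \emph{safe} if some unrevealed point of \(Y\) belongs to every language that contains the previous demonstrations. In a safe round, output such a point and leave the weights unchanged. In any other round, output an unrevealed point of \(\Gamma(A)\) that maximizes the total weight of the traces containing it. If there is none, output any legal point; the phase must then end in this round.

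After an unsafe round that does not end the phase, use the update of \cite{JLB26,KPR26}. Delete the traces that exclude \(x_t\), and double the weight of each remaining trace that excludes \(\widehat x_t\). By the choice of \(\widehat x_t\), the traces containing \(x_t\) but not \(\widehat x_t\) weigh no more than those containing \(\widehat x_t\) but not \(x_t\). The latter are deleted, so the total weight does not increase.

Fix a realizable play and its target. The trace of the target is never deleted, and it doubles at every mistake except possibly in the last round of a phase. So each phase has at most \(v\log b+1\) mistakes.

Mistakes occur only in unsafe rounds. If there is one, let \(t\) be the last. The intersection of \(Y\) with all languages containing \(x_1,\ldots,x_{t-1}\) is then exactly \(\{x_1,\ldots,x_{t-1}\}\). This set belongs to \(\Cc\). By Lemma~\ref{lem:closure}, at most \(D\) phases end before round \(t\). All mistakes thus occur in the first \(D+1\) phases, which proves the bound.

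If \(\Hc\) is closed under pairwise intersections, then \(\Idim_k(\Hc)=\Idim_1(\Hc)\) for every \(k\). When this value is finite, the bound applies. When it is infinite, Proposition~\ref{prop:lower} with \(k=1\) gives \(\MF^*_T(\Hc)=T\).
\end{proof}

\section{Proofs for Section~\ref{sec:prediction}}\label{app:prediction}

\begin{proof}[Proof of Theorem~\ref{thm:union}]
By Theorem~\ref{thm:main}, we may replace hereditary no-regret generation by finite isolation dimension.

Suppose \(\Ldim(\Hc)<\infty\) and \(\Idim(\Hc\cup\Gc)=\infty\). Take a deep oriented tree for the union. For each node, fix a leaf below it, and color the node by recording which of that leaf's two witnesses belong to \(\Hc\). By (F5), we obtain arbitrarily deep oriented trees in which all left witnesses come from one of the two classes, and all right witnesses do too. If the left witnesses come from \(\Hc\), then \eqref{eq:threshold} and (F6) bound the depth. The same holds for the right witnesses, by symmetry. In all sufficiently deep such trees, every witness therefore belongs to \(\Gc\). Hence \(\Idim(\Gc)=\infty\).

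Conversely, suppose \(\Ldim(\Hc)=\infty\). By (F6), there are threshold sequences of lengths \(2^{n+1}-2\), for \(n\geq1\), on pairwise disjoint sets \(Z_n\). Disjointness can be arranged because deleting terms from a threshold sequence leaves a threshold sequence.

Place the points of \(Z_n\), in their threshold order, on the non-root nodes of the tree of depth \(n\) in left-first preorder. For each leaf, some language of \(\Hc\) then contains, within \(Z_n\), exactly its branch and the nodes to its left.

Choose a linear order on \(\X\) that restricts to right-first preorder on every \(Z_n\), and let \(\Gc\) consist of its initial segments. These are nested, so \(\Idim(\Gc)=0\). For each leaf, some language of \(\Gc\) contains, within \(Z_n\), exactly its branch and the nodes to its right. The two languages isolate the branch. Thus \(\Idim(\Hc\cup\Gc)\geq n\) for every \(n\).
\end{proof}

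\end{document}
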